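# Tight Convergence Rates for FedKRSO: Seeds, Intervals and Momentum in Federated Random Subspace Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspace methods reduce the memory and communication needed to fine-tune large models in federated learning. In FedKRSO, proposed by Yang et al., the server publishes $K$ random subspaces per round, and each client trains for $I$ intervals in subspaces drawn from this pool. The existing guarantee covers one interval without momentum, does not depend on $K$, and is quadratic in the compression ratio. This paper determines the worst-case non-convex rate for every $K$, every $I$, every momentum parameter and every server learning rate of at least one. The upper and lower bounds match up to a constant in the setting of Yang et al., and up to one logarithm in general. In their setting, the optimization term becomes linear in the compression ratio, and the heterogeneity term gains a linear speedup in the number of clients. The quadratic factor on the gradient variance is unavoidable under their assumptions, but becomes linear when the sample losses are smooth. We also bound from both sides the error floor caused by Adam's normalization.

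## I. Introduction

Federated learning (FL) [2] lets clients fine-tune a shared model without pooling their data. For large language models, however, a client may be unable to store or send a full gradient. FedKRSO [1] projects the gradient of a $d_m\times d_n$ weight matrix to size $d_m\times r$, using one of $K$ random matrices chosen by the server. We call $\rho=d_n/r$ the compression ratio.

Yang et al. [1, Theorem 1] analyze $N$ clients that each run one interval of $J$ stochastic gradient descent (SGD) steps per round. After $T$ rounds, they bound the average squared gradient norm by a constant times

$$\frac{\rho^2L\Delta}{T}+\sqrt{\frac{\rho L\Delta\varsigma^2}{T}}+\Big(\frac{\rho^2L\Delta\sigma}{T\sqrt J}\Big)^{2/3}+\sqrt{\frac{\rho^2L\Delta\sigma^2}{NJT}}.\tag{1}$$

Here $L$ is the smoothness constant, $\Delta$ the initial gap, $\sigma^2$ the gradient variance and $\varsigma^2$ the heterogeneity. Several intervals and momentum, both used in their experiments, are left open. Moreover, (1) does not show what the pool is good for, although the downlink cost grows linearly in $K$.

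Our contributions are the following.

- We prove a rate for all $K$, $I$ and momentum parameters (Theorem 1). In the setting of (1), under the same assumptions, it reads
$$\frac{\rho L\Delta}{T}+\sqrt{\frac{(\rho-1)(1-\frac1K)L\Delta\varsigma^2}{NT}}+\Big(\frac{\rho L\Delta}{T}\Big(\varsigma+\sigma\sqrt{\frac{\rho}{J}}\Big)\Big)^{2/3}+\sqrt{\frac{\rho^2L\Delta\sigma^2}{NJT}}.\tag{2}$$
With uniformly random subspaces and a server learning rate, the factor $\rho$ in the first term drops to $1+\rho/\min\{K,NI\}$. With smooth sample losses, $\sigma^2$ is replaced by $\sigma^2/\rho$.
- We prove a lower bound for every constant learning rate (Theorem 2). It matches (2) up to a constant, and the general rate up to a logarithm. In particular, the last term of (2) cannot be improved without a further assumption, because the noise can align with the active subspace.
- We show that Adam's normalization with stabilizer $\epsilon$ adds an error of order $\epsilon^{-2}$, which no learning rate removes (Theorem 3).

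## II. Related Work

*1) Subspace Methods for Centralized and Federated Training:* Flora [3], GaLore [4], GoLore [5] and RSO [6] train in low-dimensional subspaces on one machine. In FL, FedSLoP [7] runs local momentum in one shared subspace per round and has rate $O(1/\sqrt{NT})$. SSF [8] adds control variates in one shared subspace and has rate $\tilde O(1/T+1/\sqrt{NJT})$ without bounded heterogeneity. Its authors observe that allowing dependence between projector and noise costs them a more conservative variance term. Theorem 2 shows that for FedKRSO this cost is real.

FedRaDA [9] divides one shared subspace among the clients and has rate $O(\sqrt{\rho/T})$. Liu [10] compares shared and client-specific projections under a coverage condition. Peng et al. [11] change the subspace within a round, on a schedule common to all clients. To our knowledge, none of these works determines the effect of a seed pool or proves a lower bound matching its non-convex rate.

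*2) Techniques for Local and Compressed Methods:* Separate local and server learning rates are used in SCAFFOLD [12], and the gain from giving workers independent blocks appears in [13]. We compare the update with an estimator frozen at the start of the round, as in [9], [12], and tune the learning rate as in [14].

Our lower bound uses a piecewise quadratic to turn local motion into bias, following Glasgow, Yuan and Ma [15]. It also uses polygonal cycles of momentum methods, as in [16]. Making the state of a construction readable from the iterate is a known device; see, e.g., [17]. Wang et al. [18] showed that adaptive local optimizers cause a persistent bias.

## III. Preliminaries

The goal is to minimize

$$F(W)=\frac1N\sum_{n=1}^NF_n(W),\qquad F_n(W)=\mathbb E_{\xi\sim\mathcal D_n}f_n(W;\xi),\qquad W\in\mathbb R^{d_m\times d_n},$$

starting from a point with $F(W^0)-\inf F\le\Delta$. As in [1], the error is the average

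$$\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(W^t)\|^2.$$

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants.

## IV. FedKRSO with Intervals and Momentum

### A. Overview of the Algorithm

In round $t$, the server draws a pool $P^t_1,\dots,P^t_K\in\mathbb R^{r\times d_n}$. Client $n$ starts from $W_{1,0}=W^t$. In interval $i\in[I]$, it draws an index uniformly from $[K]$ and calls the corresponding matrix $P_{ni}$. It sets $M_{i0}=0$ and computes, for $j=1,\dots,J$,

$$\begin{aligned}G_{ij}&=\nabla f_n(W_{i,j-1};\xi_{ij})P_{ni}^\top,& M_{ij}&=\beta M_{i,j-1}+(1-\beta)G_{ij},\\ \hat M_{ij}&=M_{ij}/(1-\beta^j),& W_{i,j}&=W_{i,j-1}-\eta\hat M_{ij}P_{ni}.\end{aligned}\tag{3}$$

The next interval starts from $W_{i+1,0}=W_{i,J}$. The server adds to $W^t$ the average of the clients' changes $W_{I,J}-W^t$, multiplied by $\alpha\ge1$. Pools, indices and mini-batches are drawn independently. The effective step of a round is

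$$\gamma=\alpha\eta IJ.$$

The aggregation in [1] has $\alpha=1$. Other values only rescale the transmitted accumulators, so they cost no memory or communication. We allow any $\beta\in[0,1)$ and use the standard bias correction of Adam [19]. Adam's entrywise normalization is treated in Section V-C. The case analyzed in [1] is $I=\alpha=1$, $\beta=0$.

### B. Momentum Weights

Let $s_j=1+\beta+\dots+\beta^{j-1}$. Then $\hat M_{ij}=\sum_{l\le j}\beta^{j-l}G_{il}/s_j$, so

$$W_{i,j}=W_{i,0}-\eta\sum_{l\le j}c_{jl}G_{il}P_{ni},\qquad c_{jl}=\sum_{j'=l}^j\frac{\beta^{j'-l}}{s_{j'}}.$$

Put $w_l=c_{Jl}$. Clearly $0\le c_{jl}\le w_l$ and $\sum_lc_{jl}=j$.

**Lemma 1.** For every $\beta\in[0,1)$,

$$\sum_lw_l^2\le5J,\qquad\sum_{l=2}^jc_{jl}^2\ge\frac{j-1}4,\qquad\sum_{l>2J/3}w_l\ge\frac J{18}.$$

*Proof.* We have $1/s_j=1-\beta+\beta^j/s_j\le1-\beta+1/j$. Hence $w_l\le1+\sum_{j=l}^J1/j$, and

$$\sum_lw_l^2\le3J+\sum_{j,j'}\frac1{\max\{j,j'\}}\le5J.$$

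For fixed $j$, the numbers $\beta^{j-l}/s_j$ sum to one and are nondecreasing in $l$. So the last $k$ of them sum to at least $k/j$. This gives $\sum_{l=2}^jc_{jl}\ge(j-1)/2$, and Cauchy–Schwarz yields the second claim. Finally, $k_0\ge J/3$ indices exceed $2J/3$, and their total weight is at least $\sum_{k\le k_0}k/J\ge J/18$. ∎

## V. Convergence Analysis

The first four assumptions are those of [1].

**Assumption 1** (Smoothness). Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2** (Noise). For all $n$ and $W$, $\nabla f_n(W;\xi)$ has mean $\nabla F_n(W)$, and $\mathbb E\|\nabla f_n(W;\xi)-\nabla F_n(W)\|^2\le\sigma^2$.

**Assumption 3** (Heterogeneity). For all $W$, $\frac1N\sum_n\|\nabla F_n(W)\|^2\le\varsigma^2+\|\nabla F(W)\|^2$.

**Assumption 4** (Random matrices). The matrices $P=P^t_k$ are independent, with $PP^\top=\rho\,\mathrm{Id}$ and $\mathbb E[P^\top P]=\mathrm{Id}$.

The fifth is optional. It holds, for example, when every sample loss is $L$-smooth.

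**Assumption 5** (Sample smoothness). For all $n,W,W'$, $\mathbb E\|\nabla f_n(W;\xi)-\nabla f_n(W';\xi)\|^2\le L^2\|W-W'\|^2$.

We treat both cases together by setting

$$\nu^2=\rho\sigma^2\ \text{ under Assumptions 1–4},\qquad\nu^2=\sigma^2\ \text{ under Assumptions 1–5}.$$

The pool enters through

$$\Lambda=\Big\|\frac1K\sum_k(P_k^t)^\top P_k^t\Big\|_2\le\rho,\qquad\lambda_0=1+\frac{\rho-1}K.$$

Call a number $\lambda\ge\lambda_0$ *admissible* if $\mathbb E[e^{\Lambda/\lambda}\mathbf 1\{\Lambda>\lambda\}]\le1/\rho$ in every round. For any $\lambda\ge\lambda_0$, define

$$\kappa=\lambda+\frac\rho I,\qquad\bar\kappa=\lambda+\frac{\rho}{I\min\{\alpha,N\}},$$

$$\Sigma=\frac1{NI}\Big((\rho-\lambda_0)\varsigma^2+\frac{\rho\nu^2}J\Big),\qquad H=\varsigma^2+\frac{\rho\nu^2}{\kappa IJ}.$$

Note that $\rho-\lambda_0=(\rho-1)(1-1/K)$, and that $\kappa/\alpha$ and $\kappa/N$ are at most $\bar\kappa$. The rate will be

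$$R(\lambda)=\frac{\bar\kappa L\Delta}T+\sqrt{\frac{L\Delta\Sigma}T}+\Big(\frac{\kappa L\Delta}{\alpha T}\Big)^{2/3}H^{1/3}.\tag{4}$$

### A. Upper Bound

We first find admissible values of $\lambda$.

**Lemma 2.** Under Assumption 4, both $\lambda=\rho$ and $\lambda=2+(1+2\log d_n)\rho/K$ are admissible. If the row spaces are uniformly distributed, as for orthonormalized Gaussian matrices, then $\lambda=3+26\rho/K$ is admissible.

*Proof.* The value $\rho$ is admissible because $\Lambda\le\rho$. Suppose now that $\mathbb Ee^{\theta\Lambda}\le e^A$ and $\theta\lambda\ge1+A+\log\rho$, with $\theta,A>0$. On $\{\Lambda>\lambda\}$ we have $\Lambda/\lambda\le1+\theta(\Lambda-\lambda)$. So the required expectation is at most $e^{1+A-\theta\lambda}\le1/\rho$.

For independent matrices $0\preceq X_k\preceq\mathrm{Id}$, [20, Lemmas 3.4 and 5.8] give

$$\mathbb E\operatorname{tr}\exp\Big(\sum_kX_k\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_k\mathbb EX_k\Big).$$

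With $X_k=P_k^\top P_k/\rho$, we may take $\theta=K/\rho$ and $A=\log d_n+(e-1)K/\rho$. This gives the second value.

In the uniform case, for a unit vector $v$, the variable $r\|Pv\|^2$ has the law of $d_n\chi_r^2/\chi^2_{d_n}$. Here $\chi_r^2$ consists of the first $r$ summands of $\chi^2_{d_n}$. This is the conditional mean of $\chi_r^2$ given the ratio, so Jensen's inequality gives $\mathbb Ee^{r\|Pv\|^2/4}\le2^{r/2}$. The unit sphere has a $1/4$-net of at most $9^{d_n}$ points, and $\Lambda$ is at most twice the maximum of $\frac1K\sum_k\|P_kv\|^2$ over this net. We may therefore take $\theta=Kr/8$ and $A=d_n\log9+\frac{Kr}2\log2$. Since $1+\log\rho\le d_n$, the third value follows. ∎

Fix a round and an admissible $\lambda$. Until Theorem 1, expectations are conditional on $W=W^t$. Write $g_n=\nabla F_n(W)$, $g=\nabla F(W)$, and

$$|X|=\big(\mathbb E[\|X\|^2\mid\text{pool}]\big)^{1/2},\qquad\ell=\max\{1,\Lambda/\lambda\}.$$

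Splitting on the event $\{\Lambda>\lambda\}$ shows that, for a scalar random variable $X$ and a constant $\bar X$,

$$0\le X\le\rho\bar X\ \text{ and }\ \mathbb EX\le\bar X\quad\Longrightarrow\quad\mathbb E[e^\ell X]\le4\bar X.\tag{5}$$

When $I>1$, a client may return to a subspace on which its iterate already depends. The next lemma handles this dependence.

**Lemma 3.** Fix the pool and a filtration $(\mathcal F_i)$. Let $X_i\in\mathbb R^{d_m\times r}$ and $P_{(i)}$ be $\mathcal F_i$-measurable, with $P_{(i)}$ uniform on the pool given $\mathcal F_{i-1}$. Then

$$\Big|\sum_iX_iP_{(i)}\Big|\le\sqrt\Lambda\sum_i|X_i|+\Big(\rho\sum_i|X_i|^2\Big)^{1/2}.$$

*Proof.* For every $Y$ with $\|Y\|=1$, Cauchy–Schwarz gives

$$\langle\mathbb E[X_iP_{(i)}\mid\mathcal F_{i-1}],Y\rangle=\mathbb E[\langle X_i,YP_{(i)}^\top\rangle\mid\mathcal F_{i-1}]\le\big(\Lambda\,\mathbb E[\|X_i\|^2\mid\mathcal F_{i-1}]\big)^{1/2}.$$

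So the conditional means contribute at most the first term. The centered summands are orthogonal, and each has norm at most $|X_iP_{(i)}|=\sqrt\rho\,|X_i|$. ∎

For client $n$, write $G_{ij}=g_nP_{ni}^\top+Z_{ij}+D_{ij}$, where

$$D_{ij}=\begin{cases}(\nabla F_n(W_{i,j-1})-g_n)P_{ni}^\top&\text{under Assumptions 1–4},\\ (\nabla f_n(W_{i,j-1};\xi_{ij})-\nabla f_n(W;\xi_{ij}))P_{ni}^\top&\text{under Assumptions 1–5}.\end{cases}$$

Thus $Z_{ij}$ is the compressed noise at $W_{i,j-1}$ in the first case, and at $W$ in the second. Given the pool and all indices, the $Z_{ij}$ are martingale differences. Put

$$p=|g_nP_{ni}^\top|,\qquad z=\max_{i,j}|Z_{ij}|,\qquad q_{ni}=\max_j|D_{ij}|.$$

In the first case $z^2\le\rho\sigma^2$. In the second, the noise at $W$ is independent of $P_{ni}$, and $|Z_{ij}|$ does not depend on $(i,j)$. In both cases,

$$\mathbb Ep^2=\|g_n\|^2,\quad p^2\le\rho\|g_n\|^2,\quad\mathbb Ez^2\le\nu^2,\quad z^2\le\rho\nu^2.\tag{6}$$

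**Lemma 4.** Let $\tau=\gamma L\kappa/\alpha\le1/22$. Then

$$Q:=\frac1{NI}\sum_{n,i}\mathbb E[\ell q_{ni}^2]\le2560\,\tau^2(\|g\|^2+H).$$

*Proof.* Fix $n$ and write $q_i=q_{ni}$, which is finite by smoothness and bounded variance. Lemmas 1 and 3, with the orthogonality of the $Z_{ij}$, give

$$|W_{i,j}-W_{i,0}|\le\eta J\sqrt\rho\,(p+q_i)+\eta\sqrt{5\rho J}\,z,\tag{7}$$

$$|W_{i,0}-W|\le\eta J\Big[\sqrt\Lambda\sum_{i'<i}(p+q_{i'})+\Big(\rho\sum_{i'<i}(p+q_{i'})^2\Big)^{1/2}\Big]+\eta\sqrt{5\rho IJ}\,z.\tag{8}$$

Split the gradient difference in $D_{ij}$ at the point $W_{i,0}$. Given the pool, the difference between the gradients at $W_{i,0}$ and $W$ is independent of the index drawn in interval $i$. Therefore

$$q_i\le L\sqrt\Lambda\,|W_{i,0}-W|+L\sqrt\rho\,\max_j|W_{i,j}-W_{i,0}|.$$

Insert (7) and (8), and use $\eta IJL=\tau/\kappa$, $\Lambda\le\ell\kappa$ and $\rho/I\le\kappa$. With $y=p+z\sqrt{\rho/(\kappa IJ)}$, we obtain

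$$q_i\le5\tau\ell y+\tau\Big[q_i+\frac\ell I\sum_{i'<i}q_{i'}+\Big(\frac\ell I\sum_{i'<i}q_{i'}^2\Big)^{1/2}\Big].\tag{9}$$

Let $q^*=\max_iq_ie^{-\ell(i-1)/(8I)}$. Summing the geometric series in (9) gives $q^*\le5\tau\ell y+(1+8+2)\tau q^*$. Hence $q_i\le10\tau\ell e^{\ell/8}y$.

Since $\ell^3e^{-3\ell/4}\le3.2$, we get

$$\ell q_i^2\le640\,\tau^2e^\ell\Big(p^2+\frac{\rho z^2}{\kappa IJ}\Big).$$

Now apply (5), (6) and Assumption 3. ∎

Next we bound the progress of one round.

**Lemma 5.** If $\gamma L\bar\kappa\le1/4$, then

$$\mathbb EF(W^{t+1})\le F(W)-\frac\gamma2\|g\|^2+\frac{3\gamma}2Q+5L\gamma^2\Sigma.$$

*Proof.* Let $S_{ni}=P_{ni}^\top P_{ni}$, and restore the client index in $Z$ and $D$. Then $W^{t+1}=W-\gamma(U+U')$, where

$$U=\frac1{NI}\sum_{n,i}g_nS_{ni}+\frac1{NIJ}\sum_{n,i,j}w_jZ_{nij}P_{ni},\qquad U'=\frac1{NIJ}\sum_{n,i,j}w_jD_{nij}P_{ni}.$$

We have $\mathbb EU=g$ and $\mathbb ES_{ni}^2=\rho\,\mathrm{Id}$. Two distinct pairs $(n,i)$ and $(n',i')$ draw the same index with probability $1/K$, so $\mathbb E[S_{ni}S_{n'i'}]=\lambda_0\mathrm{Id}$. The two sums in $U$ are orthogonal. Thus

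$$\mathbb E\|U\|^2\le\lambda_0\|g\|^2+\frac{\rho-\lambda_0}{N^2I}\sum_n\|g_n\|^2+\frac{5\rho\nu^2}{NIJ}\le\bar\kappa\|g\|^2+5\Sigma.$$

Apply Lemma 3 to all $NI$ intervals, ordered client by client. This gives

$$|U'|^2\le2\Big(\Lambda+\frac\rho{NI}\Big)\frac1{NI}\sum_{n,i}q_{ni}^2,$$

so $\mathbb E\|U'\|^2\le2\bar\kappa Q$. Also $\langle g,DP\rangle=\langle gP^\top,D\rangle$ and $\mathbb E\|gP_{ni}^\top\|^2=\|g\|^2$. Hence

$$-\mathbb E\langle g,U'\rangle\le\|g\|\sqrt Q\le\tfrac14\|g\|^2+Q.$$

Substitute these bounds into the smoothness inequality

$$F(W^{t+1})\le F(W)-\gamma\langle g,U+U'\rangle+L\gamma^2(\|U\|^2+\|U'\|^2).\qquad∎$$

**Theorem 1.** Let Assumptions 1–4 (or 1–5) hold, and let $\lambda$ be admissible. For all $K,I,J,N\ge1$, $\beta\in[0,1)$, $\alpha\ge1$ and $0<\gamma\le1/(125L\bar\kappa)$,

$$\mathcal E\le\frac{4\Delta}{\gamma T}+20\gamma L\Sigma+15360\Big(\frac{\gamma L\kappa}\alpha\Big)^2H.$$

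In particular, $\mathcal E\lesssim R(\lambda)$ for

$$\gamma=\min\Big\{\frac1{125L\bar\kappa},\ \sqrt{\frac\Delta{L\Sigma T}},\ \Big(\frac{\alpha^2\Delta}{L^2\kappa^2HT}\Big)^{1/3}\Big\}.\tag{10}$$

*Proof.* We have $\tau\le1/125$, so $3840\tau^2\le1/4$. Lemmas 4 and 5 give

$$\mathbb EF(W^{t+1})\le F(W^t)-\frac\gamma4\|\nabla F(W^t)\|^2+5L\gamma^2\Sigma+3840\gamma\tau^2H.$$

Take full expectations and sum over $t$. Substituting (10) gives the last claim. ∎

*Remark 1 (Comparison to [1]).* Taking $I=\alpha=1$ and $\lambda=\rho$ gives (2). By the AM–GM inequality, $(\rho L\Delta\varsigma/T)^{2/3}$ is at most the sum of the first two terms of (1). So (2) never exceeds (1) by more than a constant factor.

*Remark 2 (Comparison to one shared subspace).* For $K=1$ and large $\alpha$, the rate is $\rho L\Delta/T+\sqrt{\rho L\Delta\nu^2/(NIJT)}$. This has the orders in $N$, $J$ and $T$ of SSF [8], without control variates, although $\alpha$ depends on $\varsigma$. A pool of uniform subspaces divides the first term by a factor of order $\min\{K,NI,\rho\}$. The price is a larger downlink and the heterogeneity part of $\Sigma$.

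### B. Lower Bound

In this subsection $\rho$ is an integer, $d_m\ge2$, $N\ge2$ and $J\ge3$. The quantities $\kappa,\bar\kappa,H$ are evaluated at $\lambda=\lambda_0$, and $|\cdot|$ is the absolute value.

Divide the columns into $\rho$ blocks of size $r$. Let each pool matrix be $\sqrt\rho$ times the selector of a uniformly random block. Assumption 4 holds. Our losses have the form $F_n=\sum_{b=1}^\rho\phi_n(x[b])$, where $x[b]$ consists of one or two entries of block $b$.

Put $h=\eta\rho$. An interval changes only the active block, through

$$s_jv_j=(s_j-1)v_{j-1}+\hat g_j,\qquad x_j=x_{j-1}-hv_j,\tag{11}$$

where $\hat g_j$ is the stochastic partial gradient at $x_{j-1}$.

We also use the bump

$$x\mapsto\langle g,x-y\rangle\big(1-\|x-y\|^2/\epsilon_0^2\big)_+^2.\tag{12}$$

It is supported on the ball of radius $\epsilon_0$ about $y$ and is bounded by $\epsilon_0\|g\|$. Its gradient equals $g$ at $y$, has norm at most $\|g\|$ everywhere, and is $C_1\|g\|/\epsilon_0$-Lipschitz for an absolute $C_1\ge1$.

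**Lemma 6.** For every $\eta>0$, some noiseless instance with identical clients has

$$\mathcal E\gtrsim L\Delta\min\Big\{1,\frac1T\Big(\bar\kappa+\frac1{\gamma L}\Big)\Big\}.$$

*Proof.* Let $C_0=16C_1$.

*Case $hL\ge C_0$.* Take $v_1,\dots,v_J\in\mathbb R^2$ of length $v$, each a rotation of the previous one by $2\pi/J$. With $x_0=0$, the points $x_j$ in (11) form a regular polygon of side $hv$, and $x_J=0$. The gradients that produce this path are $\hat g_1=v_1$ and $\hat g_j=v_{j-1}+s_j(v_j-v_{j-1})$. Since $s_j\le J$, their norms are at most $(1+2\pi)v\le8v$.

Let $\phi_n$ be the sum of the bumps with centers $x_{j-1}$, gradients $\hat g_j$ and radius $C_0v/(2L)\le hv/2$. The open balls are disjoint, so $\phi_n$ is $L$-smooth. The gap at $W^0=0$ is at most $4C_0\rho v^2/L$, and we choose $v$ to make this $\Delta$. Every interval returns to its starting point. Hence $\mathcal E=\rho v^2=L\Delta/(4C_0)$.

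*Case $hL<C_0$.* Take $\phi_n(x)=\mu_0x^2/2$ with $\mu_0=L/C_0$. Start every block at $x^0$, where $\rho\mu_0(x^0)^2=2\Delta$. By (11),

$$2\hat g_jv_j\ge(s_j+1)v_j^2-(s_j-1)v_{j-1}^2.$$

Since $h\mu_0\le1$ and $s_j-1\le s_{j-1}$ (with $s_0=0$), the quantity $\mu_0x_j^2+hs_jv_j^2$ is nonincreasing. Thus $|x_j|\le|x_0|$. An interval therefore multiplies the active coordinate by a fixed $\chi\in[-1,1]$ with $1-\chi\le hJ\mu_0$.

Fix a block. A client selects it $m$ times in a round, where $\mathbb Em=I/\rho$, and $0\le1-\chi^m\le m(1-\chi)$. Hence

$$\mathbb Ex^t=(1-\theta)^tx^0,\qquad0\le\theta\le\min\{2\alpha I/\rho,\gamma L\}.$$

Also, the block is selected by some client with probability at most $\min\{K,NI\}/\rho$ per round, and it stays fixed otherwise. These two facts give $\mathbb E(x^t)^2\ge(x^0)^2/4$ for

$$0\le t\le\frac14\max\Big\{\frac\rho{\alpha I},\frac1{\gamma L},\frac\rho K,\frac\rho{NI}\Big\}.$$

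For each such $t$, we have $\mathbb E\|\nabla F(W^t)\|^2\ge\mu_0\Delta/2$. The claim follows by counting these $t$, including $t=0$. ∎

The other terms of the rate depend on the moments of the count $m$. Let $\pi$ now denote the fraction of the pool that selects the fixed block. Then $K\pi\sim\mathrm{Bin}(K,1/\rho)$, so $\mathbb E\pi=1/\rho$ and $\mathbb E\pi^2=\lambda_0/\rho^2$. Given $\pi$, the clients' counts $m_n$ are independent $\mathrm{Bin}(I,\pi)$ variables. Put

$$\bar m=I\kappa/\rho=1+I\lambda_0/\rho\ge\max\{1,I/\rho,I/K\}.$$

**Lemma 7.** We have $\mathbb E[m^pe^{m/(8\bar m)}]\lesssim\bar m^{p-1}\mathbb Em$ for $1\le p\le4$. We also have $\mathbb Em^p\gtrsim\bar m^{p-1}\mathbb Em$ for $p\in\{3/2,2\}$.

*Proof.* Let $s=1/(4\bar m)$. Using $e^y\le1+2y$ on $[0,1]$ three times,

$$\mathbb Ee^{sm}\le\mathbb Ee^{2sI\pi}\le e^{4sI/\rho}\le1+2\,\mathbb Em/\bar m.$$

The first claim follows because $y^pe^{y/2}\lesssim e^y-1$ for $y\ge0$. Next,

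$$\mathbb Em^2=(1+(I-1)\lambda_0/\rho)\,\mathbb Em\ge\bar m\,\mathbb Em/2.$$

Hölder's inequality $\mathbb Em^2\le(\mathbb Em^{3/2})^{2/3}(\mathbb Em^3)^{1/3}$ gives the case $p=3/2$. ∎

We now define a second instance. For a small absolute constant $c_0\le1/48$, set

$$a=\min\{\gamma L/2,\ c_0/\bar\kappa\},\qquad\mu=a/\gamma,\qquad u=hJ\mu.$$

Then

$$\alpha u\,\mathbb Em=a,\qquad u\bar m=a\kappa/\alpha\le c_0,\qquad\alpha u\bar m/N=a\kappa/N\le c_0.\tag{13}$$

Let $W^0=0$ and

$$\phi_n(x)=\phi(x)+\varsigma_nx,\qquad\phi'(x)=\mu x+\tfrac\mu2|x|.$$

The shift $\varsigma_n$ takes each of the values $\pm\varsigma/\sqrt\rho$ for $\lfloor N/2\rfloor$ clients, and is zero for the remaining client if $N$ is odd. Assumptions 1 and 3 hold, and $W^0$ minimizes $F$.

Let $\zeta=\nu/(2\sqrt\rho)$. In the *model process*, the active partial derivative receives independent symmetric noise $\pm\zeta$ at every step $j\ge2$ of an interval. At $j=1$ it receives such noise either always or never. Lemma 9 will realize this process by sample losses.

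**Lemma 8.** If $aT\ge1$, both versions of the model process have

$$\mathcal E\gtrsim a\Sigma+(a\kappa/\alpha)^2H.$$

*Proof.* Fix a block. Let $\Psi(x)$ be the random increment of its coordinate in a round started at $x$, using the same randomness for all $x$. Put $\theta_1=|\mathbb E\Psi(0)|$ and $\theta_2=\mathbb E\Psi(0)^2$.

*Step 1: Reduction to one round.* Within an interval, the difference of two trajectories satisfies

$$y_j=y_0-h\sum_{l\le j}c_{jl}\mu_ly_{l-1},\qquad\mu_l\in[\mu/2,3\mu/2].$$

By induction, $y_j$ lies between $(1-3u/2)y_0$ and $y_0$. Therefore

$$|\Psi(x)-\Psi(0)|\le\Gamma|x|,\qquad\Gamma=\frac{3\alpha u}{2N}\sum_nm_n.$$

Here $\mathbb E\Gamma=3a/2$ and $\mathbb E\Gamma^2\le\frac94a^2(\lambda_0+\rho/(NI))\le a$.

Let $A^2=\frac1T\sum_{t<T}\mathbb E(x^t)^2$. For $t<T$ we have $|\mathbb Ex^t|\ge t\theta_1-\frac32aTA$. Since $aT\ge1$, we have $T\ge2$, so the average of $t$ is at least $T/4$. Averaging over $t$ gives $\theta_1\le10aA$.

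Expanding $(x+\Psi(x))^2$ gives

$$\mathbb E(x^{t+1})^2\ge(1-4a)\,\mathbb E(x^t)^2-2\theta_1\mathbb E|x^t|+\theta_2/2.$$

Thus $\mathbb E(x^t)^2\ge t\theta_2/2-24aTA^2$, and averaging gives $\theta_2\le200aA^2$. All blocks have the same law, and $|\phi'(x)|\ge\mu|x|/2$. Hence

$$\mathcal E\gtrsim\rho\mu^2\big(\theta_1^2/a^2+\theta_2/a\big).\tag{14}$$

*Step 2: Comparison with a free trajectory.* For each client, run an infinite sequence of intervals on this block, starting at zero and independent of $m_n$. Call the iterates $x^n_{i,j}$. With $x^n_{0,J}=0$, we may write $\Psi(0)=\frac\alpha N\sum_nx^n_{m_n,J}$. Let $\tilde x^n_{i,j}$ be the same trajectory with the term $\phi'$ removed from every gradient. Define

$$\omega_i=h\big(iJ\varsigma/\sqrt\rho+\sqrt{iJ}\,\zeta\big),\qquad\omega=\omega_{\bar m}.$$

Lemma 1 gives $\|\tilde x^n_{i,j}\|_{L^2}\le3\omega_i$. With $X_i=\max_{0\le j\le J}\|x^n_{i,j}\|_{L^2}$, we have

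$$\|x^n_{i,j}-\tilde x^n_{i,j}\|_{L^2}\le\tfrac32u\sum_{i'\le i}X_{i'}.$$

So $X_i\le6\omega_i+3u\sum_{i'<i}X_{i'}$, and induction gives $X_i\le6\omega_ie^{3ui}$. Consequently

$$\|x^n_{i,j}-\tilde x^n_{i,j}\|_{L^2}\le9ui\,\omega_ie^{3ui}.\tag{15}$$

*Step 3: The mean.* Since $\sum_n\varsigma_n=0$,

$$-\mathbb E\Psi(0)=\alpha h\sum_{i\ge1}\mathbb P(m\ge i)\sum_jw_j\,\frac1N\sum_n\mathbb E\phi'(x^n_{i,j-1}).$$

For the same reason,

$$\frac1N\sum_n\mathbb E\phi'(\tilde x^n_{i,j-1})=\frac\mu{2N}\sum_n\mathbb E|\tilde x^n_{i,j-1}|\ge0.\tag{16}$$

Let $j>2J/3$. Then $j\ge3$ and $j-2\ge2J/9$. The variable $\tilde x^n_{i,j-1}$ is a constant of absolute value at least $\frac29hiJ|\varsigma_n|$, plus a weighted sum of independent signs. By Lemma 1, that sum has variance at least $h^2\zeta^2iJ/18$.

By Jensen's inequality and symmetry, $\mathbb E|\tilde x^n_{i,j-1}|$ is at least the mean absolute value of either part. Khintchine's inequality then shows that (16) is at least $c\mu\omega_i$. These indices $j$ have total weight at least $J/18$. Using (15), Lemma 7 and (13),

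$$\theta_1\ge\alpha u\,\mathbb E\big[c\,m\omega_m-Cu\,m^2\omega_me^{3um}\big]\ge a\omega\,(c'-C'u\bar m),$$

with absolute constants that do not depend on $c_0$. Fixing $c_0$ small gives $\theta_1\gtrsim a\omega$.

*Step 4: The variance.* Given $\pi$, the clients are independent. Therefore

$$\theta_2\ge\frac{\alpha^2}{N^2}\sum_n\Big(\tfrac12\mathbb E\operatorname{Var}(\tilde x^n_{m_n,J}\mid\pi)-\mathbb E(x^n_{m_n,J}-\tilde x^n_{m_n,J})^2\Big).$$

By Lemma 1,

$$\operatorname{Var}(\tilde x^n_{m_n,J}\mid\pi)\ge h^2J^2\varsigma_n^2I\pi(1-\pi)+h^2\zeta^2I\pi(J-1)/4,$$

and $\mathbb E\pi(1-\pi)=(\rho-\lambda_0)/\rho^2$. By (15) and Lemma 7, each subtracted term is at most $Cu^2\bar m\,\omega^2\mathbb Em$. With (13), we obtain

$$\theta_2\ge c\gamma^2\Sigma/\rho-Ca\omega^2.$$

Step 3 absorbs the negative term, so (14) yields $\mathcal E\gtrsim a\Sigma+\rho\mu^2\omega^2$. Finally,

$$\rho\mu^2\omega^2\ge(u\bar m)^2\Big(\varsigma^2+\frac{\nu^2}{4\bar mJ}\Big)\ge\frac14\Big(\frac{a\kappa}\alpha\Big)^2H.\qquad∎$$

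When $\nu^2=\rho\sigma^2$, the model process puts a constant share of the whole noise budget into the active block. A sample loss sees only the query point, not the seed. The next lemma shows that the query point can reveal the block.

**Lemma 9.** The conclusion of Lemma 8 holds for an instance satisfying Assumptions 1–5 when $\nu^2=\sigma^2$. It holds for an instance satisfying Assumptions 1–4 when $\nu^2=\rho\sigma^2$.

*Proof.* Let $\xi$ be a uniform sign. If $\nu=\sigma$, take $f_n=F_n+\xi\zeta\sum_bx[b]$. The variance is $\sigma^2/4$, and Assumption 5 holds.

Now let $\nu^2=\rho\sigma^2>0$, so $\zeta=\sigma/2$. Number each client's steps $q=1,\dots,TIJ$. Let $\mathbb K$ be the countable field generated by $h,\mu,\alpha,\beta$ and $\varsigma/\sqrt\rho$. Choose reals $\vartheta_{nq}$ that, together with $1$, are linearly independent over $\mathbb K$. We take $\vartheta_{nq}$ close to $0$ if step $q$ opens an interval, and close to $\zeta$ otherwise. This is possible because each successive choice must avoid only a countable set.

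Consider the process whose noise at step $q$ of client $n$ is $\xi\vartheta_{nq}\mathbf e$. The vector $\mathbf e\in\mathbb R^\rho$ is all ones at an opening step, and is the unit vector of the active block otherwise. Since $\phi'$ is piecewise linear, each coordinate of each reachable point is a $\mathbb K$-linear combination of $1$ and the $\vartheta$'s. This representation is unique.

The first query of client $n$ involves no $\vartheta$. Its query at step $q+1$ involves no $\vartheta_{nq'}$ with $q'>q$. It involves $\vartheta_{nq}$ in exactly one coordinate, the one active at step $q$. Indeed, the coefficient there is $\pm h/s_j$, where $j$ is the position of step $q$ in its interval. This is multiplied by $\alpha/N$ if a round has just ended.

Thus the query point determines the step number. Unless the step opens an interval, it also determines the active block. So $\vartheta_{nq}\mathbf e$ is a function of the query point, on the finite set of points that client $n$ can reach. Its norm is at most $\sigma$ when the $\vartheta$'s are close enough to their targets.

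Sum bumps (12) with disjoint supports to get a function $\psi_n$ with these gradients and $\|\nabla\psi_n\|\le\sigma$ everywhere. Then $f_n=F_n+\xi\psi_n$ satisfies Assumption 2 and generates the process.

There are finitely many outcomes, and each trajectory is continuous in the $\vartheta$'s. As they approach their targets, $\mathcal E$ tends to its value for the model process without opening noise. A close enough choice retains half of that value. ∎

**Theorem 2.** Let $\rho$ be an integer, $d_m\ge2$, $N\ge2$ and $J\ge3$. Fix any $K,I,T\ge1$, $\beta\in[0,1)$, $\alpha\ge1$, $\eta,L,\Delta>0$ and $\sigma,\varsigma\ge0$. There is an instance satisfying Assumptions 1–4, with initial gap at most $\Delta$, on which

$$\mathcal E\gtrsim\min\{L\Delta,\ R(\lambda_0)\}$$

with $\nu^2=\rho\sigma^2$. The same holds under Assumptions 1–5 with $\nu^2=\sigma^2$.

*Proof.* We have $1/a\asymp\bar\kappa+1/(\gamma L)$. If $aT<1$, Lemma 6 gives $\mathcal E\gtrsim L\Delta$. Otherwise, the worse of the instances in Lemmas 6 and 9 has

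$$\mathcal E\gtrsim\frac{L\Delta}{aT}+a\Sigma+\Big(\frac{a\kappa}\alpha\Big)^2H.$$

This dominates the first term of (4) because $a\le c_0/\bar\kappa$. It dominates the other two by the AM–GM inequality. ∎

*Remark 3 (Tightness).* The cap $L\Delta$ is necessary, since staying at $W^0$ gives $\mathcal E\le2L\Delta$. Below the cap, Lemma 2 shows that Theorems 1 and 2 differ by a factor $O(\log 2d_n)$. Their $T^{-1/2}$ terms always match up to a constant. With $K^\star=\min\{\rho,\alpha I,NI\}$, the whole bounds match up to a constant if $K=O(1)$, if $K^\star=O(1)$, or if $K\ge K^\star\log2d_n$. The setting of [1] has $K^\star=1$.

*Remark 4 (Number of seeds).* At $\lambda=\lambda_0$ we have $\bar\kappa\asymp\rho/\min\{K,K^\star\}$. Up to the logarithm, seeds beyond $K^\star$ therefore do not improve the worst-case rate. With plain averaging, a pool helps only if clients run several intervals.

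### C. Adam Normalization

Replace $\hat M_{ij}$ in the model update of (3) by the entrywise quotient

$$\epsilon\hat M_{ij}\big/\big(\hat V_{ij}^{1/2}+\epsilon\big),$$

where $\hat V_{ij}$ is a fixed convex combination of the entrywise squares of $G_{i1},\dots,G_{ij}$. This covers Adam with learning rate $\eta\epsilon$, restarted in every interval.

**Theorem 3.** Suppose that $\|\nabla f_n(W;\xi)\|\le\bar G$ always, and that $\delta:=\sqrt\rho\,\bar G/\epsilon\le1$.

(a) Under the assumptions of Theorem 1, with $\gamma$ a small absolute constant times (10), the normalized method satisfies

$$\mathcal E\lesssim R(\lambda)+\delta^2(\bar G^2+\nu^2).$$

(b) For integer $\rho$, $N=3$ and $K=1$, there is a noiseless instance with $\varsigma=\bar G$ on which $\|\nabla F(W^t)\|^2=\delta^2\bar G^2/729$ for all $t$. This holds for every choice of $\eta,\alpha,\beta,I,J$.

*Proof.* (a) The entries of $G_{ij}$ are at most $\sqrt\rho\,\bar G$ in absolute value. So the direction is $\hat M_{ij}+\Xi_{ij}$ with $\|\Xi_{ij}\|\le\delta\|\hat M_{ij}\|$. In the norm of Section V-A,

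$$|\Xi_{ij}|\le\delta(p+z+q_i).$$

Thus (7) and (8) hold with $p+q_i$ replaced by $2(p+\delta z+q_i)$. Hence (9) holds with $\tau$ replaced by $2\tau$ and $y$ by $y+\delta z$.

In Lemma 5, include the terms $\frac1{NIJ}\Xi_{nij}P_{ni}$ in $U'$. This replaces $q_{ni}$ in the definition of $Q$ by $2q_{ni}+\delta(p+z)$. The proof of Lemma 4, with (5) and (6), bounds the new $Q$ by

$$C\tau^2(\|g\|^2+H)+C\delta^2(\bar G^2+\nu^2).$$

For small $\gamma L\bar\kappa$, the term in $\|g\|^2$ is absorbed, and we sum over $t$ as in Theorem 1.

(b) Use the block matrices, and let the losses depend on one entry $x$, starting at $0$. Put $b=\bar G/3$ and $\delta'=\delta/3$, and take

$$F_1'(x)=F_2'(x)=b+\min\{Lx_+,b\},\qquad F_3'(x)=-(2+\delta')b.$$

All assumptions hold, and $F$ is bounded below.

Since $K=1$, all clients select the same block. Suppose a round starts at $x\le0$ and selects the block of $x$. Clients 1 and 2 each move left by $hb/(1+\delta')$ per step. Client 3 moves right by

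$$\frac{h(2+\delta')b}{(1+\delta')^2}\le\frac{2hb}{1+\delta'}$$

per step. Hence $x^t\le0$ for all $t$, and $F'(x^t)=-\delta'b/3=-\delta\bar G/27$. ∎

## VI. Conclusion

This paper shows that (4) is the worst-case rate of FedKRSO with a seed pool, several intervals and momentum, up to the logarithm in Remark 3. The rate identifies how many seeds are useful and how much is gained from smooth sample losses. Adam's normalization adds a floor of order $\epsilon^{-2}$.

The lower bound concerns this algorithm with constant learning rates, the averaged error of [1], and block matrices allowed by Assumption 4. It remains open to remove the logarithm and to prove the same lower bound for uniformly distributed subspaces.

## References

[1] G. Yang, T. Wu, Y. Guo, Y. Sun, and Y. Gong, "FedKRSO: Communication and memory efficient federated fine-tuning of large language models," arXiv:2602.03019, 2026.

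[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] Y. Hao, Y. Cao, and L. Mou, "Flora: Low-rank adapters are secretly gradient compressors," ICML, 2024.

[4] J. Zhao et al., "GaLore: Memory-efficient LLM training by gradient low-rank projection," ICML, 2024.

[5] Y. He, P. Li, Y. Hu, C. Chen, and K. Yuan, "Subspace optimization for large language models with convergence guarantees," ICML, 2025.

[6] Y. Chen, Y. Zhang, Y. Liu, K. Yuan, and Z. Wen, "A memory efficient randomized subspace optimization method for training large language models," ICML, 2025.

[7] Y. He, Z. Huang, J. Geng, and K. Yuan, "FedSLoP: Memory-efficient federated learning with low-rank gradient projection," arXiv:2604.24012, 2026.

[8] S. Zhu, Z. Huang, Y. Xu, and P. Li, "Subspace optimization for efficient federated learning under heterogeneous data," arXiv:2604.25467, 2026.

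[9] Y. Ji, Y. Zhang, X. Wang, P. Cai, and J. Zhang, "Federated optimization over asymmetric links via bandwidth-aware randomized direction assignment," arXiv:2612.33048, 2026.

[10] J. Liu, "FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection," arXiv:2610.01620, 2026.

[11] H. Peng, H. Yu, X. Li, and Q. Yang, "Why federated LoRA fails under data heterogeneity," arXiv:2602.01746, 2026.

[12] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[13] K. Mishchenko, F. Hanzely, and P. Richtárik, "99% of worker-master communication in distributed optimization is not needed," UAI, 2020.

[14] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[15] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

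[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[17] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "Sharp last-iterate bounds for the stochastic subgradient method," arXiv:2611.27922, 2026.

[18] J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi, "Local adaptivity in federated learning: Convergence and consistency," arXiv:2106.02305, 2021.

[19] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, pp. 389–434, 2012.
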